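# Local Theories Need No Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order definable Datalog query can be written without recursion. We prove a theorem of this kind for entire theories of constant-free existential rules, whose chase may be infinite. Every local theory, in the sense of Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph, answers all conjunctive queries exactly as one finite non-recursive logic program does. The program uses function symbols, inequalities, and variables ranging over all ground terms. The same holds for every sticky theory. In particular, a frontier-guarded theory, or a single-head theory over a binary signature, is first-order rewritable (BDD) if and only if it is non-recursive in this sense. It follows that each fixed local theory has query answering in NP and first-order rewritings of polynomial size. We also refute the conjecture that hereditary BDD theories are bounded-degree local.

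## 1 Introduction

We are given an *instance* $D$, a *theory* $\mathcal T$ consisting of existential rules, and a conjunctive query $\theta$, and we ask whether $D,\mathcal T\models\theta$. The answer can be read off the chase $Ch(D)$, which is usually infinite. The theory is *BDD* if each conjunctive query can be rewritten into a union of conjunctive queries to be evaluated directly on $D$.

**Rewritability and recursion.** By the theorem of Ajtai and Gurevich [2], a Datalog query is first-order definable only if its recursion can be removed. For existential rules this seems to fail at once. The rule $E(x,y)\Rightarrow\exists z\,E(y,z)$ is BDD, but it entails arbitrarily long paths, and no fixed number of chase steps produces them all. BDD removes recursion only one query at a time.

Consider, however, the clauses

$$E(x,y)\leftarrow E(x,y),\qquad E(y,f(y))\leftarrow E(x,y),\qquad E(f(s),f(f(s)))\leftarrow E(x,y).$$

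Their bodies are matched against $D$ only, and $s$ ranges over all ground terms. The last clause never checks whether the chase creates $f(s)$, so it produces forged atoms. But these only form additional paths, which no conjunctive query can tell from the real ones. Recursion has been removed from the theory itself, for all queries at once. When this is possible we call the theory *non-recursive*.

**Locality.** Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph [1] call a theory *local* if each atom of its chase can be produced from a bounded number of facts. They prove that single-head BDD theories over binary signatures are local, and they exhibit a BDD theory $\mathcal T_d$ which is very far from local. Sticky theories need not be local either. So they ask for a notion of locality which covers the known BDD classes and implies BDD.

**This paper.** Our main result is that **every local theory is non-recursive**. More precisely:

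(1) Call a theory *narrow* if there is a bound on the number of distinct constants inside a term of its chase. A theory is local if and only if it is narrow and BDD, and if and only if it is narrow and non-recursive (Theorem 1).

(2) Frontier-guarded theories and single-head binary theories are narrow. For them, BDD therefore *is* non-recursiveness. Some restriction is necessary, as $\mathcal T_d$ is not non-recursive (Section 3).

(3) The proof starts from a property of *all* BDD theories: what is true about terms of the chase follows from $D$ and a bounded top part of these terms (Theorem 2). Consequently, each BDD theory agrees with a non-recursive program on all queries up to any given size (Corollary 9).

(4) Sticky theories are non-recursive too (Theorem 3). So non-recursiveness implies BDD and covers every BDD class listed in [1], with the possible exception of backward shy theories, which we do not treat.

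(5) A one-rule non-recursive theory refutes the conjecture from [1] that hereditary BDD theories are bounded-degree local (Example 14).

(6) Each fixed local theory has query answering in NP and first-order rewritings of polynomial size. For single-head binary theories, BDD is semi-decidable (Section 9).

The closest earlier results are the following. A BDD theory whose Skolem chase always terminates is bounded [3], and [4] determines when a chase can be simulated by one parallel step of existential rules. Both concern finite chases. For single-head binary BDD theories, the forest-like shape of the chase was used to prove finite controllability [5] and finite cliquewidth [6]. Local theories need not have this shape, which is the main difficulty here. The combined approach for DL-Lite [7] also builds a query-independent structure, but a finite one, and it modifies the query to discard false matches. Polynomial rewritings for linear and sticky theories are due to Gottlob and Schwentick [8].

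Sections 2 and 3 contain the definitions. Theorem 1 is proved in Sections 4–7. Section 8 goes beyond narrow theories, and Section 9 collects consequences.

## 2 Preliminaries

**Theories and the chase.** A *rule* $\rho$ has the form $\beta(\bar x,\bar y)\Rightarrow\exists\bar z\,\gamma(\bar y,\bar z)$, where $\beta$ and $\gamma$ are conjunctions of atoms without constants. The variables $\bar y$ common to both are its *frontier*. A *theory* is a finite set of rules, and an *instance* is a finite set of facts over constants. The signature is finite.

The theory $\mathcal T$ will always be clear from the context. Its Skolem chase $Ch(D)$ witnesses each $z\in\bar z$ by the term $f_{\rho,z}(\bar y)$. Ground terms other than constants are *nulls*. Homomorphisms treat terms as indivisible objects. To *freeze* a null is to regard it as a fresh constant.

**Queries and BDD.** A *query* is a conjunctive query whose free variables have been replaced by ground terms, its *parameters*. If all parameters are constants, then $D,\mathcal T\models\theta$ if and only if $Ch(D)\models\theta$.

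We use BDD in the following equivalent form. There is a non-decreasing function $b\ge1$ such that, whenever $\theta$ has at most $n$ atoms and $D,\mathcal T\models\theta$, also $F,\mathcal T\models\theta$ for some $F\subseteq D$ with $|F|\le b(n)$. We let $m\geq1$ bound the size of rule bodies, and put $b_0=b(m)$.

**Births.** A *birth* is a pair $v=(\rho,\bar t)$, where $\rho$ has an existential variable and $\bar t$ is a tuple of ground terms for its frontier. The terms $\bar t$ are the *arguments* of $v$, and the terms $f_{\rho,z}(\bar t)$ are its *nulls*. Each null over the Skolem symbols has exactly one birth, whether or not any chase creates it. The *children* of $v$ are the births of its null arguments.

By $hd(v)$ we denote the set of head atoms produced by $v$, and by $bd(v)$ the query $\exists\bar x\,\beta(\bar x,\bar t)$. We say that $v$ is a birth *of* $Ch(D)$ if $Ch(D)\models bd(v)$.

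For a set $B$ of births, $hd(B)$ is the union of their heads. For a set $\bar p$ of nulls of $hd(B)$, the query $B[\bar p]$ is $hd(B)$ with all nulls outside $\bar p$ existentially quantified. We write

$$B\vdash_D\theta\qquad\text{for}\qquad D\cup hd(B),\mathcal T\models\theta,\ \text{ with all nulls frozen.}$$

The following immediate fact will be used throughout.

**Observation 1.** *If $B\vdash_D\theta$, and $\tau$ is a homomorphism from $D\cup hd(B)$ to a model of $\mathcal T$, then $\tau(\theta)$ holds in this model.*

## 3 Non-recursive theories

**Definition 2.** A *program* $P$ is a finite set of constant-free clauses $\alpha\leftarrow F,I$. Here $\alpha$ is an atom, possibly with function symbols, $F$ is a finite set of function-free atoms, and $I$ is a finite set of inequalities between terms.

The structure $P(D)$ consists of all atoms $\sigma(\alpha)$, where $\sigma$ maps the variables of a clause to ground terms, $\sigma(F)\subseteq D$, and $\sigma(I)$ is true syntactically. Ground terms are built from the function symbols of $P$ and arbitrary constants.

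A theory is *non-recursive* if some program $P$ *defines* it, that is, if for all $D$ and all queries $\theta$ with constant parameters,
$$P(D)\models\theta\iff D,\mathcal T\models\theta .$$

A match of $n$ atoms in $P(D)$ uses at most $n$ clause instances. Hence:

**Observation 3.** *A non-recursive theory is BDD, with $b(n)=O(n)$.*

The theory $\mathcal T_d$ needs rewritings with exponentially large disjuncts [1]. So it is BDD but not non-recursive.

**Definition 4.** A theory is *local* [1] if there is $l$ such that $Ch(D)=\bigcup_{F\subseteq D,\,|F|\le l}Ch(F)$ for every $D$. It is *narrow* if there is $w\ge1$ such that, for every $D$, each term of $Ch(D)$ contains at most $w$ distinct constants.

If each rule with an existential variable has at most one frontier variable, then $w=1$ works. This covers all single-head theories over binary signatures. Frontier-guarded theories, where one body atom contains the frontier, are narrow as well: by induction, all constants inside an atom of their chase come from one fact.

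**Theorem 1.** *For every theory $\mathcal T$ the following are equivalent:*

*(i) $\mathcal T$ is local;*

*(ii) $\mathcal T$ is narrow and BDD;*

*(iii) $\mathcal T$ is narrow and non-recursive.*

Two implications are easy. Observation 3 gives (iii)⇒(ii). For (i)⇒(ii), take $b(n)=ln$ and let $w$ be $l$ times the maximal arity.

In [1], Skolem symbols are named after rule heads rather than rules. Renaming the symbols maps our chase onto theirs. So narrowness does not depend on the convention, and by Theorem 1 neither does locality.

## 4 Windows

In this section and the next, $\mathcal T$ is an arbitrary BDD theory.

**Definition 5.** For a set $X$ of terms, the *window* $W_r(X)$ consists of the births reachable from the births of the nulls in $X$ in at most $r$ steps, each leading from a birth to a child. We allow $r=\infty$. The window of a query, or of a ground atom, is that of its parameters. The window of a birth is that of its nulls.

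**Theorem 2.** *Let $\mathcal T$ be BDD. Let $\theta$ be a query with at most $n$ atoms, whose parameters may be nulls. If $Ch(D)\models\theta$ then $W_{b(n)}(\theta)\vdash_D\theta$.*

*Proof.* First, for a query $\psi$ of any size,
$$Ch(D)\models\psi\quad\text{implies}\quad W_\infty(\psi)\vdash_D\psi. \tag{$*$}$$
Indeed, freeze the nulls of $W_\infty(\psi)$ wherever they occur, also inside other terms. By induction on the chase, this maps $Ch(D)$ into $Ch(D\cup hd(W_\infty(\psi)))$.

Number the finitely many births of $W_\infty(\theta)$ so that children get smaller numbers than their parents. Call $N\subseteq W_\infty(\theta)$ *rooted* if it contains $W_0(\theta)$ and each member is reachable from $W_0(\theta)$ inside $N$. By $(*)$ there is a rooted $N$ with $N\vdash_D\theta$. Choose one minimizing $\sum_{v\in N}2^{\mathrm{number}(v)}$. The *distance* of a member of $N$ is its distance from $W_0(\theta)$ inside $N$.

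By BDD, $N_0\vdash_D\theta$ for some $N_0\subseteq N$ with $|N_0|\le b(n)$. Some $j\in\{1,\dots,b(n)+1\}$ is not the distance of any member of $N_0$. Split $N_0$ into $A$, with distances below $j$, and $B$, with distances above $j$. If $B$ is empty we are done. Suppose it is not, and let $u$ be its member with the largest number.

Let $\bar p$ be the nulls of $hd(B)$ which also occur in $hd(A)$ or in $\theta$. The birth of such a null is in $A\cup W_0(\theta)$ or is a child of a member of $A$. So it is not in $B$, and hence it is a child of a member of $B$. Thus all births in $W_\infty(\bar p)$ have smaller numbers than $u$.

Let $N'$ consist of $W_\infty(\bar p)$ and the members of $N$ at distance below $j$. This set is rooted. It contains $A$, and $N'\vdash_D B[\bar p]$ by $(*)$. Therefore $N'\vdash_D\theta$. But $u\notin N'$, and all members of $N'\setminus N$ have smaller numbers than $u$. This contradicts the choice of $N$. ∎

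Next, we observe that a small part of $D$ suffices for all such entailments about given constants. For a finite set $C\subseteq dom(D)$, an *$(N,C)$-statement* is a universally closed implication from a conjunction of at most $N$ function-free atoms to a conjunctive query with at most $N$ atoms, using only constants from $C$. Each entailment $B\vdash_D\theta$ says that such a statement, for suitable $N$ and $C$, follows from $D,\mathcal T$.

**Observation 6.** *There is $F\subseteq D$, of size bounded in terms of $N$ and $|C|$, such that $C\subseteq dom(F)$ and each $(N,C)$-statement which follows from $D,\mathcal T$ also follows from $F,\mathcal T$.*

*Proof.* Up to renaming there are boundedly many statements. For each one which follows from $D,\mathcal T$, freeze its premise and use BDD to select at most $b(N)$ facts of $D$. Add one fact for each constant in $C$. ∎

Fix numbers $N_k\ge m$ which bound $|hd(W_k(\theta))|$ for all ground atoms and all bodies $\theta=bd(v)$.

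**Proof of Theorem 1, (ii)⇒(i).** Let $\alpha\in Ch(D)$ and let $C$ be the set of all constants inside $\alpha$. By narrowness, $|C|$ is bounded. Take $F$ from Observation 6 for $N_{b_0}$ and $C$. By Theorem 2, $W_{b_0}(\theta)\vdash_F\theta$ holds for $\theta=\alpha$ and for each $\theta=bd(v)$ with $v\in W_\infty(\alpha)$. By induction, from children to parents, all these $v$ are births of $Ch(F)$. So $\alpha\in Ch(F)$. ∎

## 5 The programs $P_k$

The program $P_k$ accepts an atom if its top $k$ layers look like those of an atom of some chase.

Take any instance $D_0$ and any $\alpha_0\in Ch(D_0)$. Let $X$ be the set of terms which are arguments of atoms in $\{\alpha_0\}\cup hd(W_k(\alpha_0))$, and let $C$ be the set of constants in $X$. Take $F\subseteq D_0$ from Observation 6 for $N_k$ and $C$.

Define $t^*$ to be a variable $x_t$ if $t$ is a constant, or a null whose birth is outside $W_k(\alpha_0)$. For the remaining nulls put $f(t_1,\dots,t_j)^*=f(t_1^*,\dots,t_j^*)$. Form the clause
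$$\alpha_0^*\ \leftarrow\ F^*,\ \ \{s^*\ne t^*: s,t\in X,\ s\neq t\}.$$

These clauses have bounded size, so there are finitely many up to renaming. They form $P_k$. The substitution $x_t\mapsto t$ shows that
$$Ch(D)\subseteq P_k(D)\quad\text{for every } D.$$

Conversely, each $\alpha\in P_k(D)$ has an *origin* $\alpha_0\in Ch(D_0)$, from which its clause was built. The substitution producing $\alpha$ induces a map $\sigma$ on $X\cup dom(F)$. Thanks to the inequalities, $\sigma$ is injective on $X$ and identifies $W_k(\alpha_0)$ with $W_k(\alpha)$. As $\sigma(F)\subseteq D$, it turns each $(N_k,C)$-statement following from $D_0,\mathcal T$ into one following from $D,\mathcal T$. Applying Theorem 2 to the origin, we get:

**Lemma 7.** *Let $\alpha\in P_k(D)$. Let $\theta$ be $\alpha$, or $bd(v)$ with $v\in W_j(\alpha)$, or $B[\bar p]$ with $B\subseteq W_j(\alpha)$. If $\theta$ has at most $n$ atoms and $j+1+b(n)\le k$, then $W_{b(n)}(\theta)\vdash_D\theta$.*

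To show that $P_k$ defines $\mathcal T$, it remains to map each finite $\phi\subseteq P_k(D)$ homomorphically to $Ch(D)$, fixing the constants.

Given $\phi$, the *level* of a birth, and of its nulls, is the least $j$ such that the birth lies in $W_j(\alpha)$ for some $\alpha\in\phi$. Passing to a child raises the level by at most one. We need a version of Lemma 7 for sets of births scattered over several windows.

**Lemma 8.** *There is a non-decreasing function $R$, depending only on $\mathcal T$, with the following property. If $B$ consists of at most $n$ births, of level at most $k-R(n)$, and $\bar p$ are nulls of $hd(B)$, then $W_{R(n)}(\bar p)\vdash_D B[\bar p]$.*

*Proof.* Let $e(r)$ bound $|hd(W_r(v))|$ for all births $v$. Put $r_0=0$, $r_{i+1}=r_i+1+b(e(r_i))$ and $R(n)=r_n$. We may assume $B=\{v_1,\dots,v_n\}$. Let
$$A_i=W_{r_i}(\bar p)\cup W_{r_i}(v_{i+1})\cup\dots\cup W_{r_i}(v_n).$$
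Then $B\subseteq A_0$ and $A_n=W_{R(n)}(\bar p)$. So it suffices to prove $A_{i+1}\vdash_D A_i[\bar p]$.

Let $V=W_{r_i}(v_{i+1})$, let $A$ be the union of the other windows forming $A_i$, and let $\bar q$ be the nulls common to $hd(A)$ and $hd(V)$. The set $V$ lies in a window of a single atom of $\phi$, and Lemma 7 gives $W_{b(e(r_i))}(\bar q)\vdash_D V[\bar q]$. Both this window of $\bar q$ and $A$ are contained in $A_{i+1}$. The match of $V[\bar q]$, together with the identity on $hd(A)$, is a match of $A_i[\bar p]$. ∎

**Corollary 9.** *For each BDD theory and each $n$ there is $k$ such that, on all instances, $P_k$ agrees with the theory on all queries with at most $n$ atoms and constant parameters.*

*Proof.* For $|\phi|\le n$, the set $B=\bigcup_{\alpha\in\phi}W_{b_0}(\alpha)$ has bounded size. For large $k$, Lemma 8 with $\bar p=\emptyset$ maps $hd(B)$ to $Ch(D)$. By Lemma 7 and Observation 1, this also maps $\phi$ to $Ch(D)$. ∎

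For $\mathcal T_d$ the number $k$ must grow with $n$. We are going to show that for narrow theories it need not.

## 6 The shape of narrow terms

Throughout this section $\mathcal T$ is BDD and narrow, with bound $w$. We fix an instance $J$ and a number $d\ge b_0+2$.

The *term graph* has as nodes the births of $Ch(J)$ and the constants of $J$. The latter are called *leaves*. A birth has one edge for each argument, leading to that argument if it is a constant, and to its birth otherwise. We write $x\ge y$ if $y$ is reachable from $x$. The *ball* of $x$ is the set of nodes reachable from $x$ in at most $d$ steps.

An *unravelling* of a birth $y$ is a graph $U$ with a root and a map $\pi$ to the term graph, such that:

- all nodes are reachable from the root, which is mapped to $y$;
- the edges leaving $x$ correspond bijectively, under $\pi$, to those leaving $\pi(x)$;
- $\pi$ is injective on each ball.

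The part of the term graph below $y$ is an unravelling. No unravelling is larger than the tree unfolding of $y$, so there is one with the most nodes. In such an unravelling, subterms are shared only near their tops:

**Lemma 10.** *Let $U$ be a largest unravelling of a birth. Then $U$ has at most $w$ leaves. For each node $z$, every edge entering $\{x: x\le z\}$ from outside ends at most $wd$ steps from $z$.*

*Proof.* Let $Z$ be a set of nodes closed under edges and not containing the root. An *entry* is a node of $Z$ with a parent outside $Z$. We first show that the entries and the leaves outside $Z$ number at most $w$ together.

Build an instance $J'$ as follows. Regard each leaf $x$ as a new constant, a clone of $\pi(x)$. Take all facts obtained from facts of $J$ by replacing any number of occurrences of constants by clones. For each non-leaf in $Z$, introduce fresh constants for its nulls and add its head, with arguments read along the edges of $U$.

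To each non-leaf $x\notin Z$ assign, from children to parents, the birth with the rule of $\pi(x)$ and with arguments read along the edges. This is a birth of $Ch(J')$. Indeed, Theorem 2 gives $W_{b_0}(\theta)\vdash_J\theta$ for $\theta=bd(\pi(x))$. Both $\theta$ and the heads in this window mention only nodes in the ball of $\pi(x)$, and $\pi$ is a bijection between the two balls. Its inverse, extended by the identity on the other constants, induces a homomorphism from $J\cup hd(W_{b_0}(\theta))$ to $Ch(J')$, by induction. So Observation 1 applies.

A null of the birth assigned to the root contains a different constant for each entry and each leaf outside $Z$. Narrowness gives the bound. Taking $Z=\emptyset$ proves the first claim.

Now let $Z=\{x:x\le z\}$, where $z$ is not the root. There are at most $w$ entries, and $z$ is one of them. Suppose some entry is more than $wd$ steps from $z$. Then, for some $j$, each entry is either *near*, at most $j$ steps from $z$, or *far*, more than $j+d$ steps from $z$, and a far entry exists.

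Let $Q$ consist of the nodes which are reachable from a far entry and are at most $j+d$ steps from $z$. Let $Y$ consist of the nodes reachable from a far entry but not from $Q$. A far entry which is $\ge$-maximal among the far entries belongs to $Y$, so $Y\neq\emptyset$.

Add a copy of $Y$, whose edges leaving $Y$ keep their old targets. Redirect to this copy all edges which lead from outside $Z$ to far entries in $Y$. All the copies are reachable from the root, and so are all the originals, those in $Z$ through $z$.

Suppose some ball contains both $x\in Y$ and its copy. Its centre is not in $Z$, from which no copy is reachable. It is not a copy, since copies reach no original in $Y$. So the path from the centre to the original $x$ starts outside $Z$, and it must enter $Z$ at a near entry. Then $x$ is at most $j+d$ steps from $z$, so $x\in Q$, which is impossible. We have therefore built a larger unravelling, a contradiction. ∎

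Let $\Gamma$ be a part of the term graph closed under edges. Give each of its leaves a *height* $h\in\mathbb N\cup\{\infty\}$. The height of a birth is one plus the least height of its successors, or $\infty$ if it has none. Along an edge the height drops by at most one. From each node of finite height a *descending* path leads to a leaf.

The next lemma finds a birth $t$ and a height $H$ around which the nodes above $t$ are separated from the other nodes.

**Lemma 11.** *Let $g>(w+1)d$ and suppose $\Gamma$ contains a birth of height $1$. Then there are $H\in\{g,2g,\dots,(w+1)^2g\}$ and a birth $t\in\Gamma$, with $h(t)\le H-g+d$, such that for every $y\in\Gamma$ with $y\ge t$ and $h(y)\le H+d$:*

*(a) each leaf $s\le y$ with $h(s)\le H+d$ satisfies $s\le t$ and $h(s)\le H-g+d$;*

*(b) each birth $z$ of height $H$, reachable from $y$ through nodes of height at most $H+d$, satisfies $z\ge t$.*

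*Proof.* Suppose not. Let $t_0$ have height $1$, and put $H_i=(i+1)g$. For $i<(w+1)^2$, let $t_{i+1}$ be a node $y$ violating (a) or (b) for $t_i$ and $H_i$. Then $t_{i+1}\ge t_i$, and $h(t_i)\le H_i-g+d$ for all $i$.

The set of leaves below $t_i$ of height at most $H_i-g+d$ never shrinks as $i$ grows, and it grows at each violation of (a). By narrowness there are at most $w$ such violations. So (b) is violated, by some $z_i$, for at least $w(w+1)$ indices $i$.

Take a largest unravelling of the last $t_i$. Lift to it the chain of the $t_i$, and the paths from $t_{i+1}$ to $z_i$ given by (b). We keep the names and heights. By Lemma 10:

> (†) If a path ends below $z_j$ and has all heights at most $H_j-g+d$, then it starts below $z_j$.

Indeed, otherwise it would contain a node at most $wd$ steps from $z_j$, whose height is at least $H_j-wd$.

Follow a descending path from each $z_i$ to a leaf. Among any $w+1$ of our indices, two, say $i<j$, give the same leaf. Applying (†) to the path from $t_{i+1}$ through $z_i$ to this leaf, we get $t_{i+1}\le z_j$. On the other hand $t_j\not\le z_j$, so by (†) a descending path from $t_j$ ends in a leaf which is not below $z_j$. Hence strictly more leaves are below $t_j$ than below $t_{i+1}$.

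This happens in each of $w$ consecutive groups of $w+1$ indices. As there is a leaf below $t_0$, the unravelling has more than $w$ leaves, contradicting Lemma 10. ∎

## 7 Proof of Theorem 1. Repairing forged terms

We now prove (ii)⇒(iii). Let $\mathcal T$ be narrow and BDD. Put $r=b_0+1+R(b_0)$ and $d=r+2$. Let $n_0\ge b_0$ bound $|W_r(S)|$ for all sets $S$ of at most $w$ nulls. Put
$$g=R(n_0)+(w+2)d,\qquad K=((w+1)^2+1)\,g,\qquad k=K+r+R(n_0).$$
All these numbers depend only on $\mathcal T$.

**Fix $D$ and a finite $\phi\subseteq P_k(D)$ until the end of this section.** We must map $\phi$ to $Ch(D)$. The plan is to add the possibly forged births to $D$ as assumptions, and then to show that a cheapest match of $\phi$ does not need them.

### 7.1 Admissible matches

Call the births of level at most $K+r$ *outer*. Let $J$ be $D$ together with the heads of the outer births, with all nulls frozen. Call the births of $Ch(J)$ *inner*. So inner nulls are Skolem terms built over constants and frozen nulls.

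The *mixed window* $W^+(\theta)$ of a query over $Ch(J)$ is defined like $W_r(\theta)$, except that a frozen null is again given its original birth. A path can thus continue from inner births to outer ones.

**Lemma 12.** *If $\theta$ is an atom of $Ch(J)$ or the body of an inner birth, then $W^+(\theta)\vdash_D\theta$.*

*Proof.* By Theorem 2 for $J$, we have $A\vdash_J\theta$, where $A$ is the window of $\theta$ of radius $b_0$ in $Ch(J)$. By BDD, $A\cup B\vdash_D\theta$ for some set $B$ of at most $b_0$ outer births. Let $\bar p$ be the nulls of $hd(B)$ which occur in $hd(A)$ or in $\theta$. Lemma 8 gives $W_{R(b_0)}(\bar p)\vdash_D B[\bar p]$. The births of $\bar p$ are at most $b_0+1$ steps from $\theta$, so this window, like $A$, is contained in $W^+(\theta)$. ∎

**Definition 13.** A homomorphism $\mu:\phi\to Ch(J)$ fixing the constants is *admissible* if each occurrence of a frozen null of level $\ell$, in a term $\mu(t)$, satisfies $\ell\le K$ and lies under at least $\ell$ function symbols. The *weight* of $\mu$ is the multiset of the births of all these occurrences, as $t$ ranges over the nulls of $\phi$.

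Order the outer births linearly, with children smaller than parents. Compare weights in the multiset ordering, which is well-founded [9]. The map which just freezes the nulls of $\phi$ is admissible, by Lemma 7. So we can choose an admissible $\mu$ of minimal weight. Let $\Gamma$ be the part of the term graph of $Ch(J)$ reachable from the terms of $\mu(\phi)$.

Suppose $\Gamma$ contains no frozen null. Then the mixed windows arising in $\Gamma$ contain only inner births. By Lemma 12 and induction, each birth in $\Gamma$ is a birth of $Ch(D)$. So $\mu(\phi)\subseteq Ch(D)$, which is what we wanted.

Otherwise we will find an admissible match of smaller weight. There are two cases.

### 7.2 All frozen nulls in $\Gamma$ have level below $K$

Let $v$ be the largest birth in the weight of $\mu$. By Lemma 7, the query $bd(v)$, with frozen parameters, holds in $Ch(J)$. So there is an inner birth with the rule of $v$ and the frozen arguments of $v$. Let $\tau$ replace the frozen nulls of $v$ by the nulls of this inner birth, also inside terms.

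Each outer birth in a mixed window arising in $\Gamma$ is either $v$ or smaller than $v$. In the second case its head mentions no null of $v$. In both cases $\tau$ maps the head into $Ch(J)$. By Lemma 12, Observation 1 and induction, $\tau$ maps the heads of all births in $\Gamma$, and then $\mu(\phi)$, into $Ch(J)$.

In $\tau\circ\mu$, each occurrence of a null of $v$ gives way to occurrences of nulls of its children. They lie one function symbol deeper, and their level is larger by at most one. So $\tau\circ\mu$ is admissible and has smaller weight.

### 7.3 Some frozen null in $\Gamma$ has level $K$

Now we cannot go deeper. Instead we replace a bounded set of frozen nulls by terms built from nulls of much smaller level. Lemma 11 tells us which occurrences to replace.

Give a frozen null of level $\ell$ the height $K-\ell$, and give the other leaves the height $\infty$. By admissibility, the nodes of the terms of $\mu(\phi)$ have height at least $K$. Some leaf has height $0$, so some birth has height $1$. Take $t$ and $H$ from Lemma 11. Call a node *low* if its height is below $H$, and *high* otherwise.

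**What is replaced.** Let $M$ be the set of births $x\in\Gamma$ with $x\ge t$ and $h(x)=H$. It is non-empty, since a path from $\mu(\phi)$ to $t$ passes through height $H$. Let $S$ be the set of leaves reachable from $M$ by a path on which all nodes but the first are low. Then $S\ne\emptyset$. By Lemma 11(a), the members of $S$ are below $t$ and have height at most $H-g+d$. In particular $|S|\le w$.

Let $B=W_r(S)$, a set of at most $n_0$ outer births. Let $\bar p$ be the nulls of $hd(B)$ of level at most $K-H$. Lemma 8 gives a homomorphism
$$\eta:\ hd(B)\to Ch\big(D\cup hd(W_{R(n_0)}(\bar p))\big)\subseteq Ch(J)$$
which fixes $\bar p$ and the constants of $D$. Extend $\eta$ by the identity to the other frozen nulls. It then fixes every frozen null of level at most $K-H$.

**Where it is replaced.** Build a graph $\Gamma'$ with nodes $(x,\varepsilon)$, where $x\in\Gamma$ and $\varepsilon\in\{0,1\}$. An edge from $x$ to $x'$ gives an edge from $(x,\varepsilon)$ to $(x',\varepsilon')$, where:

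- $\varepsilon'=0$ if $x'$ is high;
- $\varepsilon'=\varepsilon$ if both nodes are low;
- if $x$ is high and $x'$ is low, then $\varepsilon'=1$ exactly when $x\in M$.

Keep only the nodes reachable from the terms of $\mu(\phi)$, taken with $\varepsilon=0$. The leaves occurring with $\varepsilon=1$ are exactly those of $S$.

*Claim. No ball of $\Gamma'$ contains both $(q,0)$ and $(q,1)$.*

Suppose paths of length at most $d$ lead from $(y,\varepsilon)$ to both. Then $q$ is low, so all heights on these paths are below $H+d$. At most one of the paths is entirely low. If one is, prolong it backwards in $\Gamma'$ until it meets a high node.

Let $x_i$ be the last high node on the path to $(q,i)$. Then $x_1\in M$, while $x_0$ is a birth of height $H$ outside $M$. There are three possibilities.

- Neither path was prolonged. Then $y\ge x_1\ge t$, and Lemma 11(b), applied to $y$, gives $x_0\ge t$.
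- The path to $(q,1)$ was prolonged. Then $x_1$ reaches $y$, and then $x_0$, through heights at most $H+d$. Lemma 11(b), applied to $x_1$, gives $x_0\ge t$.
- The path to $(q,0)$ was prolonged. Then $x_0\ge y\ge x_1\ge t$.

In each case $x_0\in M$, a contradiction. The Claim is proved.

**The new match.** Give a leaf $(s,0)$ the value $s$, and a leaf $(s,1)$ the value $\eta(s)$. Give each other node $(y,\varepsilon)$ as its value the birth with the rule of $y$ and with arguments read along the edges of $\Gamma'$. We show, from children to parents, that these are births of $Ch(J)$.

Let $\theta=bd(y)$. Define a map $\tau$ on the terms of $D$, $\theta$ and $hd(W^+(\theta))$ as follows.

- It fixes the constants of $D$.
- The birth of an inner null lies in the ball of $y$. By the Claim it has a unique version in the ball of $(y,\varepsilon)$. Map the null to the corresponding null of the value of this version.
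- On frozen nulls, $\tau$ is $\eta$ if the ball of $(y,\varepsilon)$ contains a leaf $(s,1)$, and the identity otherwise.

We check that $\tau$ agrees with the values of the leaves in this ball, and that it maps the heads of the outer births of $W^+(\theta)$ into $Ch(J)$. This is clear if the ball contains no leaf $(s,1)$.

Suppose it contains one. A path of length at most $d$ to a leaf of height at most $H-g+d$ is entirely low, because $g>2d$. So $\varepsilon=1$, and $y$ is below a member of $M$. By Lemma 11(a), each leaf in the ball is now of one of two kinds.

- Its height is at most $H-g+d$. Then it is reached by a low path, so it occurs with $\varepsilon=1$ and belongs to $S$. The outer births within $r$ steps of it are in $B$, and $\eta$ maps their heads into $Ch(J)$.
- Its height exceeds $H+d$. Then it is its own value. If it is a frozen null, it has level below $K-H-d$. So $\eta$ fixes it, as well as the heads of all outer births within $r$ steps of it.

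This completes the check. By induction, $\tau$ also maps the heads of the inner births of $W^+(\theta)$ into $Ch(J)$. Lemma 12 and Observation 1 give $Ch(J)\models\tau(\theta)$, as required.

The same argument applies to each atom of $\mu(\phi)$, with the identity on frozen nulls, since all nodes within $d$ steps of its terms are high. So the values define a homomorphism $\mu':\phi\to Ch(J)$.

**The weight drops.** The match $\mu'$ arises from $\mu$ by replacing some occurrences of each $s\in S$, at least one for each, by $\eta(s)$. These occurrences lie under at least $K-H+g-d$ function symbols.

A frozen null inside $\eta(s)$ occurs in $hd(W_{R(n_0)}(\bar p))$. So its level is at most $K-H+R(n_0)+1$, which exceeds neither $K$ nor $K-H+g-d$. Thus $\mu'$ is admissible.

Finally, the births of $\bar p$ are reachable from the births of $S$, and differ from them because their levels are smaller. So every birth added to the weight is smaller than the largest birth removed. Hence $\mu'$ has smaller weight than $\mu$. This contradiction ends the proof of Theorem 1. ∎

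*Comment.* The inequalities of $P_k$ were needed only to transfer the query $V[\bar q]$ from the origin in the proof of Lemma 8. If all rules with existential variables have at most one frontier variable, then $V$ is a path, and its nulls cannot collapse. So for single-head binary theories the inequalities can be omitted. We do not know whether they can be avoided for all local theories.

## 8 Beyond narrow theories

In a *derivation tree* of $\alpha\in Ch(D)$ the root is $\alpha$ and the leaves are facts of $D$. Each other node is an atom produced by a rule application, whose body atoms are its children.

We need two facts about sticky theories [10]. They are BDD. And the marking of variables which defines them guarantees the following, in every derivation tree of $\alpha$:

> (S) If a variable occurs more than once in the body of the rule applied at a node, then its value is an argument of $\alpha$, and is the value of a frontier variable at this node and at all its ancestors.

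**Theorem 3.** *Every sticky theory is non-recursive. It is defined by $P_2$.*

*Proof.* Let $\phi\subseteq P_2(D)$ be finite, and let $V$ be the set of births of its nulls. For $v\in V$ define $hd^\circ(v)$ like $hd(v)$, except that each frontier variable whose value is a null with birth outside $V$ gets a fresh variable, private to $v$. We claim that, given $D$ and $\mathcal T$:

1. each $\alpha\in\phi$ follows from the sets $hd^\circ(u)$, where $u$ ranges over the births of its nulls;
2. for $v\in V$, the set $hd^\circ(v)$, with the nulls and private variables of $v$ existentially quantified, follows from the sets $hd^\circ(u)$, where $u$ ranges over the children of $v$ in $V$.

Nulls and variables in the premises are frozen. The claims suffice. By the second, proceeding from children to parents, we can map $\bigcup_{v\in V}hd^\circ(v)$ to $Ch(D)$. By the first, this maps $\phi$ to $Ch(D)$.

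For claim 2, choose $\alpha\in\phi$ containing a null of $v$. Each claim is then an $(N_2,C)$-statement, where $C$ consists of the constants of $\alpha$ and $hd(W_2(\alpha))$. So we may pass to the origin of $\alpha$, and assume that $\alpha$ has a derivation tree.

In claim 1 consider the entire tree. In claim 2 consider the subtree at an application which is the birth $v$. Call the births $u$ in the premise *listed*. Call a term *kept* if it is a constant or a null of a listed birth. By (S), each repeated body variable in the tree considered has a kept value.

By induction from the leaves, each atom of this tree has a *counterpart* in the chase of $D$ and the premise. By this we mean an atom with the same predicate, which agrees with it wherever it has a kept term. A fact is its own counterpart. An atom produced by a listed birth $u$ has a counterpart in $hd^\circ(u)$. At any other node, the counterparts of the children match the body, since repeated variables have kept values. Applying the rule gives a counterpart of the node, whose newly created nulls are not kept.

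In claim 1 the counterpart of the root is $\alpha$. In claim 2 the last rule application gives the required match of $hd^\circ(v)$. ∎

A theory is *bounded-degree local* [1] if, for each bound on the degree of the Gaifman graph, some $l$ satisfies the equation of Definition 4 on all instances within this bound. It is *hereditary BDD* if all its subsets are BDD. It is conjectured in [1] that, for theories with connected bodies, the second property implies the first. This is false.

**Example 14.** Consider the theory with the single connected rule
$$A(x,y,x',y'),\ A(y,z,u,v)\ \Rightarrow\ \exists z'\,A(y,z,y',z').$$
The instance $\{A(a_i,a_{i+1},a_i,a_{i+1}):i\in\mathbb Z_n\}$ has degree at most $2$. Going around the cycle, the chase builds a term containing all $n$ constants. So the theory is not bounded-degree local. But it is defined by the program $P$:
$$\begin{aligned}
A(x,y,x',y')&\leftarrow A(x,y,x',y'),\\
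A(y,z,y',f(y,z,y'))&\leftarrow A(x,y,x',y'),\,A(y,z,u,v),\\
A(y,z,f(x,y,s),f(y,z,f(x,y,s)))&\leftarrow A(p,x,p',x'),\,A(x,y,u,v),\,A(y,z,u',v').
\end{aligned}$$

Indeed, the first two arguments of an atom of the chase are always those of a fact of $D$. This gives $Ch(D)\subseteq P(D)$.

Conversely, let $\phi\subseteq P(D)$ be finite. Define $\tau$ on its terms, from smaller terms to larger ones, fixing the constants. If $f(x,y,s)$ is the last argument of an atom of $\phi$, map it to $f(x,y,\tau(s))$. Otherwise it is the third argument of an atom produced by the last clause. Then $D$ contains some $A(p,x,p',x')$, and we map the null to $f(x,y,x')$. By induction, $\tau(f(x,y,s))$ is the last argument of an atom of $Ch(D)$ beginning with $x,y$. In the first case the third argument of this atom is $\tau(s)$. So $\tau(\phi)\subseteq Ch(D)$.

The theory is therefore BDD. Its only proper subset is empty, so it is hereditary BDD.

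## 9 Consequences

For a local theory, [1] bounds the size of each disjunct of a rewriting. We can now bound the size of an entire first-order rewriting. The idea of guessing a computation with quantified variables is taken from [8].

**Corollary 15.** *Fix a non-recursive theory $\mathcal T$, for example a local one. Deciding $D,\mathcal T\models\theta$, given $D$ and $\theta$, is in NP. Every conjunctive query has a rewriting of polynomial size in existential first-order logic with equality and negation.*

*Proof.* For each atom of $\theta$ guess a clause, with fresh variables, and a match of its function-free body atoms in $D$. Simultaneously unify the atoms of $\theta$ with the resulting heads. Accept if the most general unifier exists and does not make the two sides of any inequality identical. This is correct, since the remaining variables can be sent to distinct fresh constants. With terms stored as graphs, it takes polynomial time [11].

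The unification test depends only on the chosen clauses and on the equalities among the parameters and the values of the body variables. So it is computed from these bits by a circuit of polynomial size. The rewriting quantifies over the values of the body variables, and over a pair of variables for each input and gate, whose equality encodes a bit. It states that the chosen bodies hold and that the circuit, on the correct inputs, accepts.

This formula is sound, and it is complete on instances with at least two constants. There are only finitely many other instances up to isomorphism. Add those which entail the query as further disjuncts. ∎

For single-head binary theories BDD is undecidable (see [1]), and it quantifies over infinitely many queries. It turns out that finitely many of them are always enough to certify it.

**Corollary 16.** *BDD is semi-decidable for narrow theories given together with a bound $w$. In particular, it is semi-decidable for single-head theories over binary signatures.*

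*Proof.* The algorithm of [12] halts on a given query exactly when the query has a finite rewriting, and it then outputs one. So $b(n)$ can be computed whenever all queries with at most $n$ atoms are rewritable.

Compute in this way the finitely many values of $b$ needed to define the number $k$ of Section 7, and then $b(N_k)$. If $\mathcal T$ is BDD, this terminates. Conversely, the construction of $P_k$ and the proof that it defines $\mathcal T$ use BDD only for queries of these sizes. So if the computation terminates, then $\mathcal T$ is non-recursive, and hence BDD. ∎
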